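# DECISION PROCEDURES FOR UNRELATED PROBLEMS UNDER COMPLETE IGNORANCE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This paper is concerned with a statistician who faces several unrelated finite games against Nature and knows nothing about which states will occur. The games may be solved one at a time, or written as one large game and solved together. We ask whether a satisfactory decision procedure can give the same answer both ways. If it cannot, no problem can be solved until all the others have been listed, which is a form of L. J. Savage's difficulty about "small worlds" [16].

By satisfactory we mean having the eight properties of F. V. Atkinson, J. D. Church and B. Harris [1]. The procedure which they give, a modification of one due to J. W. Milnor [11], can give different answers in the two cases. We show that there is nevertheless a procedure with all eight properties which always gives the same answer, even if Nature also chooses the stakes attached to the games (Theorem 2). The proof needs only a uniform limit on how far one game can be used to hedge another, and this uniformity cannot be dropped (Theorem 1).

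For the two principal ways of combining games we also give explicit procedures (Theorems 3 and 4). The first comes within any prescribed factor greater than one of the minimax regret, and on rational data it can be computed exactly in polynomial time. The procedures of [1] and [11], and their extension to convex sets by B. Efron [7], are limits of infinitely many minimax problems. We know of no earlier finite algorithm with the eight properties, even without our further requirement.

We now fix the setting. A problem is an $m\times n$ loss matrix $A$, whose rows are decisions and whose columns are states. A mixed strategy $\phi$ has loss vector $\phi A$, and these vectors fill the convex hull $C(A)$ of the rows. Vectors are ordered coordinatewise, distances are taken in the maximum norm, and $\mathbf 1=(1,\dots,1)$. For a compact set $K$, let $v(K)$ be the vector of its coordinate minima. The *regret* of $x\in C(A)$ is $\max_j\,(x_j-v_j(C(A)))$, and its least value is $z(A)$.

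Put $P(A)=C(A)+\mathbb R^n_+$. The word *polyhedron* will mean a set $P$ of this form. Let $B(P)$ be its set of minimal points, the *admissible* loss vectors. Let $E(P)$ be its set of vertices, which are the essential rows of [1]. Let $X(P)$ be the convex hull of $E(P)$, and $V(P)$ the linear span of the differences of vertices. Then $P=X(P)+\mathbb R^n_+$, and $B(P)\subset X(P)\subset C(A)$ when $P=P(A)$.

**2. Compound problems.** Let $A_1,\dots,A_k$ be problems. Let $W\subset\mathbb R^k_+$ be a finite set of *stakes*, on which no coordinate vanishes identically. In the *compound* $W(A_1,\dots,A_k)$ the statistician chooses a row $i_r$ of each $A_r$, and Nature chooses $w\in W$ and a column $j_r$ of each $A_r$. The loss is
$$\sum_r w_rA_r(i_r,j_r).$$
Strategies with loss vectors $x^r\in C(A_r)$ together give the loss vector $W(x^1,\dots,x^k)$, whose coordinates are $\sum_r w_rx^r_{j_r}$. If the rows are statistical decision rules, each uses only the observations of its own problem.

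Two cases are of particular interest. The *sum* $A\oplus A'$ has $W=\{(1,1)\}$, so both losses are paid. Its loss vectors are $x\oplus y=(x_j+y_l)_{j,l}$. The *union* $A\sqcup A'$ has $W=\{(1,0),(0,1)\}$, with the repeated columns omitted, so that $C(A\sqcup A')=C(A)\times C(A')$. Here Nature decides which problem is to be faced, and the statistician is told before acting.

We shall treat compounds as instances of a more general notion. Let
$$\mu(u)=\max(0,u_1,\dots,u_n),$$
the most that can be lost by changing a loss vector by $u$. For $0<\kappa\le1$, call polyhedra $P_1,P_2\subset\mathbb R^n$ *$\kappa$-independent* if
$$\mu(u+u')\ \ge\ \kappa\min\{\mu(u),\mu(u')\}\qquad\text{for all }u\in V(P_1),\ u'\in V(P_2).\tag{1}$$
Thus if a change of plan in each problem could cost $t$, the two changes together could cost $\kappa t$. For matrices with the same number of columns, let $A*A'$ have as rows all sums of a row of $A$ and a row of $A'$. Then $P(A*A')=P(A)+P(A')$.

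Finally, let $\pi_j$ delete the $j$th coordinate. For $n\ge2$, call $j$ *redundant* for $P$ if there are $\theta_i\ge0$ with $\sum\theta_i\le1$ such that $u_j=\sum_{i\ne j}\theta_iu_i$ on $V(P)$. In that case
$$\mu(\pi_ju)=\mu(u)\qquad\text{for }u\in V(P).\tag{2}$$
So $\pi_j$ is one-to-one on $X(P)$, and it preserves the order there in both directions. It therefore carries $B(P)$, $E(P)$, $X(P)$ and $V(P)$ onto the corresponding sets for $\pi_jP$.

**3. Properties required of a procedure.** A procedure assigns to each $A$ a set $Q(A)$ of optimal loss vectors. The requirements of [1] are the following.

*Property* 1. $\emptyset\ne Q(A)\subset C(A)$.

*Property* 2. Reordering the rows does not affect $Q(A)$, and reordering the columns reorders its coordinates.

*Property* 3. All points of $Q(A)$ are admissible.

*Property* 4. Mixtures of points of $Q(A)$ belong to $Q(A)$.

*Property* 5. If a map $x\mapsto\lambda x+c$, with $\lambda>0$ and $c\in\mathbb R^n$, is applied to every row, then $Q(A)$ undergoes the same map.

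*Property* 6. If columns which are convex combinations of the remaining columns are deleted, then $Q(A)$ changes by deletion of those coordinates.

*Property* 7. $Q(A)$ depends only on $P(A)$.

*Property* 8. If $A_k\to A$, $x_k\in Q(A_k)$ and $x_k\to x$, then $x\in Q(A)$.

The number 9 is used in [1] for a postulate of H. Chernoff [4] which is rejected there. We therefore continue from 10.

*Property* 10. $Q(W(A_1,\dots,A_k))=\{W(x^1,\dots,x^k):x^r\in Q(A_r)\}$ for every compound.

*Property* 10a. $Q(A\oplus A')=\{x\oplus y:x\in Q(A),\,y\in Q(A')\}$.

*Property* 10b. $Q(A\sqcup A')=Q(A)\times Q(A')$.

*Property* 11($\kappa$). If $P(A)$ and $P(A')$ are $\kappa$-independent, then $Q(A*A')=Q(A)+Q(A')$.

Given Property 6, Properties 10a and 10b are special cases of Property 10. Property 10b is a sure-thing principle: a plan made in advance agrees with what would be chosen after learning which problem has arisen.

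The procedure of [1] depends on a non-increasing positive sequence $\epsilon_h\to0$. It starts from $Q_1=C(A)$. If $z_h$ is the minimax regret of $Q_h$, it forms $Q_{h+1}$ from the points of $Q_h$ whose regret relative to $v(Q_h)$ is at most $z_h+\epsilon_hz_1$. These sets shrink to one point. The following example shows that Properties 10a and 10b both fail whenever $\epsilon_1<\frac12$.

Let $A$ have rows $(3,0,0)$, $(0,3,0)$, $(2,0,1)$, $(0,2,1)$, so that $z_1=1$. For $0<e<\frac12$, the points of regret at most $1+e$ form the triangle
$$T_e=\{x:\ x_1+x_2+x_3=3,\ x\le(1+e,1+e,1)\}.$$
This is symmetric, under permutations of coordinates, about $g(e)=(1+\frac e3,1+\frac e3,1-\frac{2e}3)$. The later steps preserve the symmetry, so $g(\epsilon_1)$ is selected. Now fix $e\in(\epsilon_1,\frac12)$. Let $A'$ have rows $(0,2M)$ and $(2M,0)$, with $(1+\epsilon_1)M=1+e$. For $A\sqcup A'$, the set $Q_2$ is the product of $T_e$ and a segment. The choice in $A$ therefore moves to $g(e)$.

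For the sum, let $A'$ have rows $(0,M)$ and $(L,0)$, with $\epsilon_1(1+M)=e$. As $L\to\infty$, we have $z_1\to1+M$, and $Q_2$ tends to a polytope whose admissible part is $T_e\oplus(0,M)$. Each later step is continuous because its tolerance is positive, and the limiting sets shrink to a point. So the point selected tends to $g(e)\oplus(0,M)$. For large $L$ it is not of the form $g(\epsilon_1)\oplus y$.

There is also a limit to what any procedure can do.

**THEOREM 1.** *No procedure has Properties 1 through 8 together with Property 11($\kappa$) for every $\kappa>0$.*

PROOF. For $0\le\delta\le1$, let $A_\delta$ have rows $\pm(1,-1,1,-\delta)$ and let $A'_\delta$ have rows $\pm(-1,1,1,-\delta)$. In each matrix the last two columns are convex combinations of the first two. Properties 1, 2, 4 and 6 then give $0\in Q(A_\delta)$ and $0\in Q(A'_\delta)$.

If $u=a(1,-1,1,-\delta)$ and $u'=b(-1,1,1,-\delta)$, then $\mu(u)=|a|$, $\mu(u')=|b|$, and
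$$\mu(u+u')\ge\max(|a-b|,\delta|a+b|)\ge\delta(|a|+|b|).$$
For $\delta>0$ the two polyhedra are thus $\delta$-independent, and $0\in Q(A_\delta*A'_\delta)$. By Property 8, $0\in Q(A_0*A_0')$. This violates Property 3, since $A_0*A_0'$ has the row $(0,0,-2,0)$. ∎

Conditions like Property 10b have been studied for orderings of acts under ignorance by E. Maskin [10] and by S. Barberà and M. Jackson [2]. There they lead to the Principle of Insufficient Reason, which lacks Property 6, or to discontinuous criteria of lexicographic type. C. Lim and Y. Park [9] obtain dynamically consistent forms of minimax regret by supplying a marginal distribution for the data; we assume no such distribution. Additivity over simultaneous problems appears in bargaining theory, for instance in H. Peters [13], where the coordinates are a fixed set of players and Property 6 plays no part.

**4. A procedure for all compounds.** Fix $\kappa\in(0,1]$. We shall construct a point $s(P)$ for every polyhedron, subject to four conditions. We write $s(A)$ for $s(P(A))$.

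(i) $s(P)\in B(P)$, and $s$ commutes with translations, positive scalar multiples and permutations of coordinates.

(ii) For each $m$ and $n$, $s(A)$ is continuous on the $m\times n$ matrices.

(iii) If $j$ is redundant for $P$, then $\pi_js(P)=s(\pi_jP)$.

(iv) If $P_1,P_2$ are $\kappa$-independent, then $s(P_1+P_2)=s(P_1)+s(P_2)$.

**LEMMA 1.** *If $s$ satisfies (i)–(iv), then $Q(A)=\{s(A)\}$ has Properties 1 through 8, 10 and 11($\kappa$).*

PROOF. Only Property 10 needs an argument. The polyhedron of a compound is $P_1+\dots+P_k$, where $P_r$ is generated by the vectors with coordinates $w_rx_{j_r}$, $x\in C(A_r)$.

A vector $u\in V(P_r)$ has coordinates $w_rx_{j_r}$ for some real vector $x$. The coordinates of a vector $u'\in V(P_{r+1}+\dots+P_k)$ do not depend on $j_r$. If $\mu(u)>0$, then some $x_j$ is positive, and $u'$ attains its largest coordinate at a state with $j_r=j$. Hence $\mu(u+u')\ge\mu(u')$. So (1) holds with constant 1, and repeated use of (iv) gives $s(\sum P_r)=\sum s(P_r)$.

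Let $\omega=\max_Ww_r$. For each value of $j_r$, keep one coordinate of $P_r$ with $w_r=\omega$. On the generating vectors, every other coordinate is a multiple of a kept one by a factor in $[0,1]$. Deleting these one at a time leaves $\omega P(A_r)$. By (i) and (iii), $s(P_r)$ has coordinates $w_rs(A_r)_{j_r}$. ∎

Define the *size* of $P\subset\mathbb R^n$ as $n$ plus its number of vertices. If $P$ has one vertex, let $s(P)$ be that vertex. Suppose that $s$ has been defined up to size $r$, that (i), (iii) and (iv) hold up to that size, and that (ii) holds for $m+n\le r$. Fix $m\ge2$ and $n$ with $m+n=r+1$.

Let $Z$ be the set of $m\times n$ matrices $A$ for which $P=P(A)$ is of one of three types. Each type comes with a forced value.

(a) $P$ has fewer than $m$ vertices. The value $s(P)$ is already defined.

(b) Some $j$ is redundant for $P$. The value is the point of $X(P)$ which $\pi_j$ sends to $s(\pi_jP)$.

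(c) $P=P_1+P_2$, where the summands are $\kappa$-independent and have at least two vertices each. The value is $s(P_1)+s(P_2)$.

We use two facts about independent sums, Theorems A and B of the appendix. By Theorem A the numbers of vertices multiply, so the summands in (c) have size at most $r$. The same theorem shows that $V(P_i)\subset V(P)$ and that the value in (c) is admissible. The value in (b) is admissible by (2).

**LEMMA 2.** *All the values prescribed for a matrix in $Z$ coincide.*

PROOF. For type (a) this is the induction hypothesis. So let $P$ have $m$ vertices.

Suppose first that $j\ne k$ are both redundant. Let $\ell_i$ be the $i$th coordinate functional on $V(P)$. If $\ell_j=\ell_k$, then a fixed permutation and translation carries $\pi_jx$ to $\pi_kx$ for all $x\in X(P)$, and the values agree by (i).

If $\ell_j\ne\ell_k$, consider the convex hull of $0,\ell_1,\dots,\ell_n$. Each of its nonzero extreme points equals some $\ell_i$ with $i\ne j$, and also some $\ell_i$ with $i\ne k$. It must therefore equal some $\ell_i$ with $i\notin\{j,k\}$. Since $V(P)\neq\{0\}$, it follows that $n\ge3$, that $k$ is redundant for $\pi_jP$, and that $j$ is redundant for $\pi_kP$. By (iii), each of the two values is the unique point of $X(P)$ lying over the point selected after both coordinates are deleted.

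Next suppose that $j$ is redundant and that $P=P_1+P_2$ as in (c). Then $j$ is redundant for both summands, and $\pi_jP_1,\pi_jP_2$ are $\kappa$-independent by (2). The induction hypothesis gives
$$s(\pi_jP)=s(\pi_jP_1)+s(\pi_jP_2)=\pi_j\big(s(P_1)+s(P_2)\big),$$
so the values in (b) and (c) agree.

Finally, suppose $P=P_1+P_2=P_1'+P_2'$, both as in (c). By (i) and Theorem A we may translate so that $0$ is a vertex of all five polyhedra. Then Theorem B and (iv) show that both values equal $\sum_{i,j}s(P_{ij})$. ∎

Thus $s$ is defined on $Z$. It satisfies (i) there, because the three prescriptions respect the transformations in (i).

**LEMMA 3.** *$Z$ is closed, and $s$ is continuous on $Z$.*

PROOF. Let $A_k\in Z$ tend to $A$. It suffices to show that $A\in Z$ and that $s(A_k)\to s(A)$ along a subsequence. We may suppose that all the $A_k$ are of type (a), or that none is.

In the first case we may suppose that the same row can be deleted from each $A_k$ without changing $P(A_k)$. It can then be deleted from $A$, and (ii) for $m-1$ rows applies. In the second case all rows of $A_k$ are vertices, and we may suppose that the $A_k$ are all of type (b) or all of type (c).

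For type (b), take $j$ fixed and the coefficients $\theta^k$ convergent. The limiting relation holds for differences of rows of $A$, so $j$ is redundant for $P(A)$. Hence
$$\pi_js(A_k)=s(\pi_jA_k)\to s(\pi_jA)=\pi_js(A).$$
The $j$th coordinate converges too, as we see by applying the relation to $s(A_k)$ minus the first row of $A_k$.

For type (c), list the vertices of the summands as the rows of matrices $A_k'$ and $A_k''$. We may take their numbers of rows $m',m''\ge2$ to be fixed, with $m'm''=m$. Translate the summands in opposite directions so that $A_k'$ has a zero row. Every sum of a row of $A_k'$ and a row of $A_k''$ is a row of $A_k$, so both sequences are bounded. We may suppose they converge, to $A'$ and $A''$. Then $P(A)=P(A')+P(A'')$. Inequality (1), applied to fixed linear combinations of differences of rows, passes to the limit. So these summands are $\kappa$-independent, and by (ii),
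$$s(A_k)\to s(A')+s(A'').$$
If $P(A)$ has fewer than $m$ vertices, the right side is $s(A)$ by (iv). Otherwise $A$ is of type (c), and the right side is $s(A)$ by definition. ∎

An arbitrary continuous extension from $Z$ need not be admissible. We repair this with the bargaining solution of J. Nash [12].

**LEMMA 4.** *The function $s$ extends continuously from $Z$ to all $m\times n$ matrices, so as to satisfy (i) and to depend only on $P(A)$.*

PROOF. Let $\mathcal N$ be the compact set of matrices whose column minima are 0 and whose largest entry is 1. It meets $Z$, since it contains matrices with a zero row. By Tietze's theorem, $s$ extends from $Z\cap\mathcal N$ to a continuous map $f:\mathcal N\to\mathbb R^n$. By averaging over permutations, we may suppose that $f$ is invariant under permutations of rows and commutes with permutations of columns. Put
$$t(A)=\min_{x\in C(A)}\max_j\,(x_j-f_j(A)),\qquad b(A)=f(A)+\big[t(A)+d(A,Z\cap\mathcal N)\big]\mathbf 1 ,$$
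where $d$ denotes distance. Both functions are continuous. On $Z\cap\mathcal N$ the point $f(A)$ is admissible, so $t(A)=0$ and $b(A)=s(A)$.

For $A\in\mathcal N\setminus Z$, some point of $C(A)$ lies strictly below $b(A)$ in every coordinate. Let $s(A)$ maximize
$$\prod_j\max\{b_j(A)-x_j,\,0\}$$
over $x\in C(A)$. The logarithm of the product is strictly concave and strictly decreasing where it is finite. So the maximizer is unique and admissible, and uniqueness makes it continuous on $\mathcal N\setminus Z$.

We have $s\le b$ throughout $\mathcal N$. If $A_k\to A\in Z\cap\mathcal N$, every limit point of $s(A_k)$ therefore lies in $C(A)$ and is at most $s(A)$. By admissibility it equals $s(A)$. Thus $s$ is continuous on $\mathcal N$.

A matrix whose rows are not all equal arises from a unique member of $\mathcal N$ by a unique map $x\mapsto\lambda x+c$. Extend $s$ accordingly. This agrees with the values on $Z$. The extension is continuous also at matrices with equal rows, because $s(A)\in C(A)$. Finally, if $A\notin Z$ then its rows are distinct vertices, so $P(A)$ determines $A$ up to the order of the rows. ∎

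Off $Z$, condition (iii) is vacuous and condition (iv) concerns only translations. On $Z$ both follow from Lemma 2 and (i). The induction is complete, and Lemma 1 gives our main result.

**THEOREM 2.** *For every $\kappa\in(0,1]$ there is a procedure which selects a single loss vector in every problem and has Properties 1 through 8, 10 and 11($\kappa$).*

**5. An explicit procedure for sums.** The procedure of [1] discards the strategies whose regret exceeds a threshold, and thresholds do not respect sums. We instead keep every strategy, but discount it as a standard of comparison according to its own regret. The use of summable perturbations to isolate a minimum is in the spirit of the variational principle of J. M. Borwein and D. Preiss [3].

Fix an integer $N\ge2$ and put $c_h=N^{-3^h}$ for $h\ge0$. Then $c_h=c_{h-1}^3$ and $\sum_{k\ge h}c_k\le2c_h$. Write $C=C(A)$ and $F_0=0$, and for $h\ge1$ define
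$$v^h_j=\min_{y\in C}\Big\{y_j+c_{h-1}^{-2}\big(F_{h-1}(y)-\min_CF_{h-1}\big)\Big\},\tag{3}$$
$$R_h(x)=\max_j\,(x_j-v^h_j),\qquad F_h=F_{h-1}+c_hR_h .\tag{4}$$
The functions $R_h$ and $F_h$ are convex and non-decreasing on $\mathbb R^n$, and $R_1$ is the ordinary regret. Let $M_h$ be the set of minimizers of $F_h$ in $C$.

For $y\in M_{h-1}$ we have $v^1\le v^h\le y$, and $y$ may be chosen admissible. It follows that
$$0\le R_h\le R_1\le D\quad\text{on }C,\tag{5}$$
where $D$ is the diameter of $C$. So $F=\sum_{h\ge1}c_hR_h$ converges uniformly on $C$. Let $Q(A)$ be the set of its minimizers in $C$.

**LEMMA 5.** *$Q(A)$ is a single admissible point, whose regret is at most $(1+2N^{-6})z(A)$.*

PROOF. Write $M=Q(A)$, a nonempty compact convex set, and put $v=v(M)$. By (5), the penalty term in (3) differs from $c_{h-1}^{-2}(F(y)-\min_CF)$ by at most $2c_{h-1}D$. It therefore tends to zero uniformly on $M$, and to infinity uniformly outside each neighborhood of $M$. Hence $v^h\to v$, and $R_h\to R$, where $R(x)=\max_j(x_j-v_j)$.

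The sum $F$ is constant on $M$, so each of its convex terms is affine on $M$. Hence $R$ is affine on $M$. Choose $j$ attaining the maximum in $R$ at a relative interior point of $M$. The affine function $R(x)-(x_j-v_j)$ is nonnegative on $M$ and vanishes at that point, so it vanishes on $M$. At a point of $M$ with $x_j=v_j$ we thus have $R(x)=0$, which forces $x=v$. So $v\in M$.

Now let $x$ be any point of $M$. Then $x\ge v$, so $R_h(x)\ge R_h(v)$ for all $h$. Since $F(x)=F(v)$, equality holds for every $h$. In the limit $R(x)=0$, so $x=v$.

A unique minimizer of a non-decreasing function is admissible. The bound on the regret follows from $c_1R_1\le F\le(c_1+2c_2)R_1$. ∎

**LEMMA 6.** *Properties 2, 5, 6, 7, 8 and 10a hold.*

PROOF. Properties 2 and 5 follow directly from (3) and (4). By monotonicity, every minimum over $C$ may be taken over $B(P(A))$, which gives Property 7.

For Property 6, adjoin a column which is a convex combination of the others with weights $\theta_j$. Suppose $F_{h-1}$ is unchanged as a function of the mixed strategy. Then the old $v_j^h$ are unchanged, and the new coordinate of $v^h$ is at least $\sum\theta_jv_j^h$. The new column therefore does not increase the maximum in (4), and $F_h$ is unchanged.

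For Property 8, induction shows that $F_h(\phi A)$, formed for the problem $A$, is jointly continuous in $(A,\phi)$. By (5), so is $F(\phi A)$. Limits of minimizing strategies are therefore minimizing.

For Property 10a, mark the quantities for $A'$ with primes. Suppose that the $(h-1)$st function for $A\oplus A'$ takes the value $F_{h-1}(x)+F'_{h-1}(y)$ at $x\oplus y$. Then the minimization in (3) separates, and gives $v_j^h+v_l'^{\,h}$ in the state $(j,l)$. The maximization in (4) separates too, and gives $R_h(x)+R'_h(y)$. By induction the criterion for the sum is $F(x)+F'(y)$. ∎

We next show that, for rational data, only finitely many terms of $F$ matter.

**LEMMA 7.** *Let $A$ have integer entries of absolute value at most $\alpha$, where $\alpha\ge1$. Put $\Gamma=(2m\alpha)^{m+1}$, and let $H$ be the least $h\ge1$ with $c_h\le1/\Gamma$. For $h\ge H$, we have $v^{h+1}=v(M_h)$, and $M_{h+1}$ is the set of minimizers of $R_{h+1}$ in $M_h$. Moreover $Q(A)=M_{H+n}$.*

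PROOF. Minimizing $F_h/c_h$ is the linear program
$$\text{minimize }\sum_{k=1}^h\frac{c_k}{c_h}\,t_k\quad\text{subject to}\quad\phi\ge0,\quad\sum_i\phi_i=1,\quad(\phi A)_j-t_k\le v_j^k\ \text{ for all }j,k.\tag{6}$$
Its costs are integers, and each constraint contains at most one $t_k$. In any nonsingular square submatrix of the constraint matrix, the $t$ columns can therefore be eliminated by subtracting rows. This leaves a determinant of order at most $m$, with entries at most $2\alpha$ in absolute value. So all subdeterminants are bounded by $\Delta=(2m\alpha)^m$, whatever $h$ may be.

Apply Theorem C of the appendix to the feasible point with $\phi A=y$ and $t_k=R_k(y)$. We obtain
$$d(y,M_h)\le m\alpha\Delta\,\big(F_h(y)-\min_CF_h\big)/c_h .$$
Since $\Gamma=2m\alpha\Delta$, for $h\ge H$ this gives
$$F_h(y)-\min_CF_h\ \ge\ 2c_h^2\,d(y,M_h)\qquad(y\in C).\tag{7}$$
The penalty used in defining $v^{h+1}$ is thus at least $2d(y,M_h)$, so $v^{h+1}=v(M_h)$. Also, $c_{h+1}R_{h+1}$ has Lipschitz constant $c_h^3<2c_h^2$. By (7), every minimizer of $F_{h+1}$ lies in $M_h$, which proves the description of $M_{h+1}$.

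Let $z_{h+1}=\min_{M_h}R_{h+1}$. If $z_{h+1}=0$, then $M_{h+1}$ is the single point $v(M_h)$. Otherwise, choose $j$ attaining the maximum in $R_{h+1}$ at a relative interior point of $M_{h+1}$. Then $x_j=v_j(M_h)+z_{h+1}$ throughout $M_{h+1}$. This coordinate is constant on $M_{h+1}$ and was not constant on $M_h$. Hence $M_{H+n}$ is a single point. It minimizes every later $F_h$, and therefore minimizes $F$. ∎

**LEMMA 8.** *For fixed $N$ and rational $A$, a rational strategy attaining $Q(A)$ can be found in time polynomial in the binary length of $A$.*

PROOF. By Property 5 we may clear denominators. We have $1/c_H\le\max(N,\Gamma)^3$. So $H$, and the binary lengths of $c_0,\dots,c_H$, are polynomially bounded.

For $h\le H$, the vector $v^h$ and the value of (6) are found by $n+1$ linear programs. For $h\ge H$, the set $M_h$ is described by the constraints of (6) at stage $H$, one constraint bounding its objective by the optimal value, and the inequalities
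$$\phi A\le v^k+z_k\mathbf 1\qquad(H<k\le h).$$
By Lemma 7, $v^{h+1}$ and $z_{h+1}$ are then found by $n+1$ linear programs which involve no weight beyond $c_H$. One last program finds a strategy with loss vector in $M_{H+n}$.

There are $(n+1)(H+n)+1$ programs in all. Their constraint matrices and costs are integral and of polynomial length. Their right sides are integer combinations of 1 and the values of earlier programs, and are at most $2\alpha/c_H$ in absolute value. By Cramer's rule, each program multiplies a common denominator of the numbers computed so far by at most one subdeterminant of its constraint matrix. All these numbers therefore have polynomial length, and each program can be solved exactly in polynomial time [8]. ∎

Lemmas 5 through 8 combine as follows.

**THEOREM 3.** *For each integer $N\ge2$, the procedure defined by (3) and (4) has Properties 1 through 8 and 10a. It selects one loss vector, whose regret is at most $(1+2N^{-6})z(A)$. For rational $A$ this vector is rational and can be computed exactly in polynomial time.*

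**6. An explicit procedure for unions.** Here we borrow the differential equation of H. Raiffa's continuous bargaining solution [14]; see [6] for any number of players. A bargaining problem comes with a starting point, and a decision problem does not. We start infinitely far out along the diagonal, which leaves no parameter to choose.

Write $C=C(A)$ and $P=P(A)$. For $b$ interior to $P$, put $C_b=\{x\in C:x\le b\}$. Consider
$$b'(t)=v(C_{b(t)})-b(t),\qquad b(t)=v(C)+e^{-t}\mathbf 1\ \text{ for }t\le t_0,\tag{8}$$
where $e^{-t_0}$ exceeds the diameter $D$ of $C$. The initial formula solves the equation for $t\le t_0$, since then $C_{b(t)}=C$. So the choice of $t_0$ is immaterial. Each coordinate of $v(C_b)$ is convex in $b$, hence locally Lipschitz, and solutions are unique.

**LEMMA 9.** *The solution of (8) exists for all $t$ and decreases to an admissible point.*

PROOF. Since $v(C_b)\le b$, the solution is non-increasing. For a probability vector $\xi$, let $g(t)=\xi\cdot b(t)-\min_{x\in C}\xi\cdot x$. Lowering the $j$th coordinate of $b$ to $v_j(C_b)$ leaves the point in $P$, so $\xi_j(b_j-v_j(C_b))\le g$. Thus $g'\ge-ng$, and
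$$g(t)\ge(e^{-t_0}-D)\,e^{-n(t-t_0)}\qquad(t\ge t_0)$$
for every $\xi$. On bounded intervals of time, $b$ therefore stays in a compact subset of the interior of $P$. So the solution exists for all $t$ and has a limit $s\in P$.

If $x\in C$ and $x\le s$, then $b'(t)\le x-s$ for all $t$. Since $b$ is bounded below, $x=s$. ∎

Put $Q(A)=\{s\}$.

**LEMMA 10.** *Properties 2, 5, 6, 7, 8 and 10b hold.*

PROOF. Equation (8) is symmetric in the coordinates and depends only on $P$, which gives Properties 2 and 7. After the change in Property 5, the solution is $\lambda b(t+\log\lambda)+c$. For a union, the equation splits into the equations of the two components, which gives Property 10b.

For Property 6, adjoin the coordinate $\theta\cdot x$, where $\theta$ is a probability vector. Let $\beta$ solve
$$\beta'=\min_{x\in C_{b(t)}}\theta\cdot x-\beta,\qquad\beta(t)=\min_{x\in C}\theta\cdot x+e^{-t}\ \text{ for }t\le t_0 .$$
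Then $\beta-\theta\cdot b$ is initially nonnegative, and $(\beta-\theta\cdot b)'\ge-(\beta-\theta\cdot b)$. So $\beta\ge\theta\cdot b$ always. The new constraint $\theta\cdot x\le\beta$ follows from $x\le b$, and it is strict when the old constraints are strict. Hence $(b,\beta)$ solves (8) for the enlarged problem.

For Property 8, let $A_k\to A$, with solutions $b_k$ and limits $s_k$. We may use a common $t_0$. The vector $v(C_b)$ is jointly continuous in $(A,b)$ when $b$ is interior to $P(A)$, because the inequalities $\phi A\le b$ can then be satisfied strictly. Unique solutions depend continuously on parameters, so $b_k(t)\to b(t)$ for each $t$. Since $s_k\le b_k(t)$, any limit point of $s_k$ lies in $C$ and is at most $b(t)$ for all $t$. By Lemma 9 it is $s$. ∎

The last two lemmas give our final result.

**THEOREM 4.** *The procedure defined by (8) has Properties 1 through 8 and 10b.*

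The procedure of Theorem 2 depends on choices made in Lemma 4. We have not determined whether Property 10 in full can be combined with the regret bound or the running time of Theorem 3.

## APPENDIX—INDEPENDENT SUMS AND LINEAR PROGRAMS

We use three standard facts. A bounded face of a polyhedron consists of admissible points. A face of a sum is a sum of faces. The vertices and bounded edges of a polyhedron form a connected graph.

**THEOREM A.** *Let $P=P_1+P_2$, with $\kappa$-independent summands. Addition maps $B(P_1)\times B(P_2)$ one-to-one onto $B(P)$, and maps $E(P_1)\times E(P_2)$ onto $E(P)$. The bounded edges of $P$ are the sums of a bounded edge of one summand and a vertex of the other. The direction of each lies in exactly one of $V(P_1)$ and $V(P_2)$.*

PROOF. We first show that
$$x_i\in B(P_i),\quad y_i\in P_i,\quad y_1+y_2\le x_1+x_2\quad\Longrightarrow\quad y_1=x_1,\ y_2=x_2.\tag{A.1}$$
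Choose $y_i'\in X(P_i)$ with $y_i'\le y_i$, and put $u_i=y_i'-x_i\in V(P_i)$. Then $\mu(u_1+u_2)=0$, so by (1) one of the $u_i$, say $u_1$, is $\le0$. Admissibility gives $u_1=0$. Then $u_2\le0$, and so $u_2=0$. Thus $y_i\ge x_i$ for both $i$, and (A.1) follows. An admissible point of $P$ is necessarily a sum of admissible points, so the first assertion is proved.

Let $G_i$ be a bounded face of $P_i$. Suppose that $x_1+x_2$, with $x_i\in G_i$, is a proper convex combination of $y_1+y_2$ and $y_1'+y_2'$, where $y_i,y_i'\in P_i$. By (A.1), $x_i$ is the same combination of $y_i$ and $y_i'$, so these lie in $G_i$. Hence $G_1+G_2$ is a face of $P$. Its dimension is $\dim G_1+\dim G_2$, since addition is one-to-one on $G_1\times G_2$. This identifies the vertices and the bounded edges.

If $u$ is the direction of a bounded edge, then $\mu(u)>0$ and $\mu(-u)>0$. By (1), applied to $u$ and $-u$, it cannot lie in both subspaces. ∎

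The next proof follows the pattern of the refinement argument for Cartesian products of connected graphs, which goes back to G. Sabidussi [15].

**THEOREM B.** *Let $P=P_1+P_2=P_1'+P_2'$, where both pairs are $\kappa$-independent and $0$ is a vertex of all four summands. There are polyhedra $P_{ij}$ with $P_i=P_{i1}+P_{i2}$ and $P_j'=P_{1j}+P_{2j}$, and each of these four pairs is $\kappa$-independent.*

PROOF. Write $E_i=E(P_i)$ and $E'_j=E(P_j')$. These are subsets of $E(P)$. Call a path in the graph of $P$ an *$i$-path* if all its edge directions lie in $V(P_i)$. By Theorem A, $E_i$ is the set of vertices joined to $0$ by an $i$-path. Put $E_{ij}=E_i\cap E_j'$.

Let $a\in E_i$, and write $a=a_1+a_2$ with $a_j\in E_j'$. Decompose in this way every vertex of an $i$-path from $0$ to $a$. After omitting repetitions, we obtain $i$-paths from $0$ to $a_j$ in the graph of $P_j'$. Hence $a_j\in E_{ij}$. The same argument, applied to a point of $E_{ij}$, joins it to $0$ by an $i$-path in the graph of $P_j'$.

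Conversely, let $a_j\in E_{ij}$ for $j=1,2$. Follow such a path to $a_1$, and then the translate by $a_1$ of such a path to $a_2$. By Theorem A this is an $i$-path in $P$, so $a_1+a_2\in E_i$.

Thus $E_i=E_{i1}+E_{i2}$, and by symmetry $E_j'=E_{1j}+E_{2j}$. Let $P_{ij}$ be the polyhedron generated by $E_{ij}$. The independence follows from $V(P_{ij})\subset V(P_i)\cap V(P_j')$. ∎

The last estimate is a standard consequence of the cone argument of W. Cook, A. M. H. Gerards, A. Schrijver and É. Tardos [5].

**THEOREM C.** *Let $G$ be an integer matrix whose subdeterminants are at most $\Delta$ in absolute value, where $\Delta\ge1$. Let $c$ be an integer vector and $b$ a real vector. Suppose that $c\cdot y$ attains a minimum $\gamma$ on $\{y:Gy\le b\}$. Then every feasible $y$ is within distance $\Delta(c\cdot y-\gamma)$ of a minimizer.*

PROOF. Let $y^*$ be a minimizer. Consider the cone of vectors $g$ with $G_ig\ge0$ for the rows where $G_i(y-y^*)\ge0$, and $G_ig\le0$ for the other rows. By Cramer's rule it is generated by integer vectors of norm at most $\Delta$. Write $y-y^*=\sum a_lg_l$ in terms of these, with $a_l>0$.

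The sign conditions show that $y^*$ plus any partial sum is feasible. Hence each $c\cdot g_l$ is a nonnegative integer. Adding to $y^*$ the terms with $c\cdot g_l=0$ gives a minimizer. Its distance from $y$ is at most
$$\Delta\sum_{c\cdot g_l\ge1}a_l\le\Delta(c\cdot y-\gamma).\qquad∎$$
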